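# The Ladder: the optimal loss curve of the untied toy model of superposition at high sparsity and strong compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine to leading order the smallest loss of the untied ReLU toy model of superposition. The model compresses $n$ independent features into $d=rn$ dimensions. Each feature is active with probability $p$ and is then uniform on $[0,1]$. Let $p,r\to0$ at any relative rate, with $d$ even or tending to infinity. The infimum over all weights of the loss per feature is

$$
(1+o(1))\,\frac13\Big[p-\frac r2\big(1-e^{-2p/r}\big)\Big].
$$

For $p\ll r\ll1$ this is $(1+o(1))\,p^2/(3r)$. Cowsik, Dolev and Infanger obtained that order up to a factor $\log(1/p)$, assuming symmetric weights and Gaussian interference. Our lower bound needs neither assumption and holds for every monotone elementwise activation. It is matched by an explicit ReLU network whose weights span widely separated scales. When $r=O(p)$, a monotone model needs unbounded weight ratios to gain anything at leading order. The main tool is a sharp Welch-type rank bound for matrices whose appreciable off-diagonal entries are mostly negative.

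## 1 Introduction

A network is said to use superposition when it stores more features than it has dimensions. Elhage et al. (2022) isolated this effect in a small autoencoder, in which a linear layer compresses a sparse vector and an affine layer followed by a ReLU reconstructs it. Sparse autoencoders use the same readout to extract features from language models, so its limits are of practical interest.

Cowsik, Dolev and Infanger (2024), henceforth CDI, studied the model with separate encoding and decoding matrices. They observed that trained weights treat all features alike and produce Gaussian interference between them. Under that description they showed that for $p\ll r\ll1$ the loss lies between constant multiples of $p^2/r$ and $(p^2/r)\log(1/p)$. They also built explicit weights, the Persian rug, that match their trained networks.

Their analysis leaves open whether the logarithm is needed, what the constant is, and how the loss falls in the window $r\asymp p$. It also does not say whether weights outside the symmetric class do better. Later work treats other activations or other error criteria, or retains a Gaussian approximation (Section 5.2).

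This paper answers these questions in the limit $p,r\to0$. We find the leading term of the optimal loss over all weights, and we show that no monotone activation improves on the ReLU by any fixed factor greater than one. The optimum is attained by an asymmetric construction that we call the ladder. The rug does not stay within any constant factor of it.

Section 2 defines the model and Section 3 states the results. Section 4 derives them from an estimate for a single output, a rank bound and the ladder. Section 5 discusses earlier work and what remains open. The estimate and the rank bound are proved in the appendices.

## 2 The Model

The input $x\in\mathbb R^n$ has independent coordinates. Each is zero with probability $1-p$ and otherwise uniform on $[0,1]$. Let $W=W_{\rm out}W_{\rm in}$, with $W_{\rm in}\in\mathbb R^{d\times n}$ and $W_{\rm out}\in\mathbb R^{n\times d}$. Thus $W$ is an arbitrary matrix of rank at most $d$. The outputs and the loss per feature are

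$$
\hat x_i=f_i\big((Wx)_i\big),\qquad L=\frac1n\sum_{i=1}^n\mathbb E\,(x_i-\hat x_i)^2 .
$$

A *ReLU model* has $f_i(z)=\max(z+b_i,0)$. This is the model of CDI, who write $n_s,n_d$ for $n,d$. A *monotone model* allows each $f_i$ to be any monotone function, chosen separately for each output. This class includes sigmoids and rectifiers that jump at a positive threshold. The zero predictor has $L=p/3$.

We put $r=d/n$ and $\lambda=p/r$. Asymptotic statements refer to a sequence of models, and "eventually" means for all sufficiently late terms of the sequence.

## 3 The loss curve

### 3.1 Shape of the loss drop

Define

$$
\Psi(\lambda)=1-\frac{1-e^{-2\lambda}}{2\lambda}=\int_0^1\big(1-e^{-2\lambda s}\big)\,ds .
$$

This function is increasing and concave. It satisfies $\Psi(\lambda)\sim\lambda$ as $\lambda\to0$, and $\Psi(\infty)=1$.

**Theorem 1.** *Let $p\to0$ and $r\to0$. Every sequence of monotone models satisfies*

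$$
L\ge(1-o(1))\,\frac p3\,\Psi(p/r).
$$

*If in addition $d$ is even or $d\to\infty$, there are ReLU models with zero biases for which*

$$
L\le(1+o(1))\,\frac p3\,\Psi(p/r).
$$

### 3.2 The roles of large weights and of monotonicity

**Theorem 2.** *Let $p\to0$ and $r\to0$.*

*(a) Suppose that $r=O(p)$ and that $|W_{ij}|\le\Lambda_0|W_{ii}|$ for all $i,j$, with $\Lambda_0$ fixed. Then every sequence of monotone models with these weights has $L\ge(1-o(1))\,p/3$.*

*(b) With the non-monotone activation $f(z)=z\mathbf 1\{z\le2\}$, there are weights for which $L\le(1+o(1))\,\frac p3\,\Psi\big(p/(2r)\big)$.*

The Persian rug is positive semidefinite with constant diagonal, so (a) applies to it with $\Lambda_0=1$. At fixed $\lambda$, its loss is therefore asymptotically at least $1/\Psi(\lambda)$ times the optimum. This factor is arbitrarily large for small $\lambda$.

Part (b) shows that monotonicity cannot be dropped from Theorem 1. A non-monotone activation matches the best monotone model with half the width, and it halves the loss when $p\ll r\ll1$.

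## 4 Identifying the Optimal Algorithm

### 4.1 Qualitative picture

Scale $W$ to have unit diagonal. A small off-diagonal entry $w$ adds variance and raises the loss of its row by about $p^2w^2/3$. A very large negative entry switches the output off whenever the interfering feature is active. This costs about $p^2/3$, however large the entry is.

The ladder exploits this saturation. It orders the features of a block so that each can silence only those below it, and so only one member of each pair pays. A monotone activation cannot discard large positive interference, and keeping the large entries negative takes two dimensions per block. This is the origin of the factor 2 in $\Psi$. The lower bound must show that no mixture of small, intermediate and large entries does better.

### 4.2 Constraints on the interference

#### 4.2.1 The cost of one row

For lower bounds we may clip each $f_i$ to $[0,1]$, since this cannot increase the loss. Define the relative loss of output $i$ by

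$$
\ell_i=\frac3p\,\mathbb E(x_i-\hat x_i)^2 .
$$

If $W_{ii}\ne0$, divide row $i$ by $W_{ii}$ and absorb the factor into $f_i$. This preserves the rank. If $W_{ii}=0$, or if the new $f_i$ is nonincreasing, then $\operatorname{Cov}(x_i,\hat x_i)\le0$. In that case $\ell_i\ge\frac3p\operatorname{Var}x_i=1-3p/4$.

Every row with smaller relative loss is therefore *normalized*, meaning that $W_{ii}=1$ and $f_i:\mathbb R\to[0,1]$ is nondecreasing.

Given $\Lambda>1$, call an entry *strong* if $|W_{ij}|>\Lambda$ and *weak* if $|W_{ij}|\le1/\Lambda$. Let $Y$ be the matrix that keeps the weak entries of $W$ and is zero elsewhere. Write

$$
k_i=\#\{j:|W_{ij}|>\Lambda\},\qquad y_i=\sum_jY_{ij}^2,
$$

$$
N_i(\delta)=\#\{j\ne i:|W_{ij}|>\delta\},\qquad N_i^+(\delta)=\#\{j\ne i:W_{ij}>\delta\}.
$$

**Lemma 3.** *Let $p\to0$ and fix $\epsilon>0$. In each case below, the conclusions hold for all sufficiently large fixed $\Lambda$ and every fixed $\delta>0$, uniformly over normalized rows with $\ell_i\le t$.*

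*(a) If $t\in(0,1)$ is fixed, then $pN_i(\delta)=O(1)$ and $pN_i^+(\delta)=o(1)$. Eventually*

$$
py_i\le\epsilon,\qquad pk_i\le\log\tfrac1{1-t}+\epsilon .
$$

*(b) If $t\to0$, then $pN_i(\delta)=O(t)$. Eventually $N_i^+(\delta)=0$ and*

$$
\ell_i\ge(1-\epsilon)\,p\,(k_i+y_i).
$$

The proof is in Appendix A.

#### 4.2.2 A one-sided rank bound

**Theorem 4.** *Fix $\Lambda>1$. Consider a sequence of $n\times n$ real matrices $W$ with unit diagonal and rank at most $d$, and numbers $\kappa\to\infty$. Suppose that, uniformly in $i$,*

- *(R1) $N_i(1/\Lambda)=O(\kappa)$;*
- *(R2) $N_i^+(\delta)=o(\kappa)$ for every fixed $\delta>0$;*
- *(R3) $k_i+\sum_j(Y_{ij}^2+Y_{ji}^2)\le\kappa$.*

*Then $n\le(\tfrac12+o(1))\,\kappa d$.*

The constant in (R1) does not enter the leading term of the conclusion. For this reason we never need the exact cost of an intermediate entry. Theorem 4 is proved in Appendices B and C.

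#### 4.2.3 The ladder model

Divide the features into $\lfloor d/2\rfloor$ blocks of size at most $K=\lceil n/\lfloor d/2\rfloor\rceil$, and set $\tau=K^2/p$. Number the features of a block $1,2,\dots$ and give the block two hidden units,

$$
h_1=\sum_j\tau^jx_j,\qquad h_2=\sum_jj\,\tau^jx_j .
$$

Output $i$ is $\operatorname{ReLU}\big(\tau^{-i}[(1+i)h_1-h_2]\big)$. Within a block, therefore,

$$
W_{ij}=(1+i-j)\,\tau^{j-i}.
$$

The diagonal entries equal 1. The entries with $j>i$ are nonpositive, and those with $j<i$ lie in $[0,K/\tau]$.

### 4.3 The loss at high sparsity

#### 4.3.1 Upper bounds

Consider output $i$ in a block of size $m\le K$. The earlier features contribute between $0$ and $K^2/\tau=p$ to its preactivation. If no later feature is active, the error is at most $p$. Otherwise it is at most $\max(x_i,p)$. Hence

$$
\mathbb E(x_i-\hat x_i)^2\le\frac p3\big(1-(1-p)^{m-i}\big)+p^2 .
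$$

Put $p'=-\log(1-p)$. Comparing a sum with an integral gives

$$
\frac1m\sum_{i=1}^m\big(1-(1-p)^{m-i}\big)\le\Psi(p'm/2)\le\Psi(p'K/2). \tag{1}
$$

Under the hypotheses of Theorem 1, $p'K/2\sim\lambda$, so concavity gives $\Psi(p'K/2)\sim\Psi(\lambda)$. Also $p=o(\Psi(\lambda))$, because $\Psi(\lambda)\asymp\min(1,p/r)$. This proves the upper bound in Theorem 1.

For Theorem 2(b), use $d$ blocks of size at most $K=\lceil n/d\rceil$, with the rank-one weights $W_{ij}=\tau^{j-i}$. Fix the input and let $\tau\to\infty$. Output $i$ tends to $0$ if a later feature of its block is active, and to $x_i$ otherwise. The outputs lie in $[0,2]$, so bounded convergence and (1) show that the limiting loss is at most $\frac p3\Psi(p'K/2)$. Now $p'K/2\sim\lambda/2$, and a large enough finite $\tau$ gives the claim. ∎

#### 4.3.2 Lower bounds

Passing to a subsequence, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. We apply Theorem 4 to principal submatrices of $W$, which also have rank at most $d$.

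**The case $\lambda_0>0$.** Fix $t,\epsilon\in(0,1)$ and let $S_t=\{i:\ell_i\le t\}$. Apply Lemma 3(a) with $\epsilon^2$ in place of $\epsilon$. In the submatrix on $S_t$, the squares of the weak entries sum to at most $\epsilon^2|S_t|/p$. So at most $\epsilon|S_t|$ of its columns have weak squares summing to more than $\epsilon/p$. Remove those indices.

The remaining submatrix satisfies (R1)–(R3) with $\kappa=(\log\frac1{1-t}+3\epsilon)/p$. Applying Theorem 4 and then letting $\epsilon\to0$ gives

$$
\limsup\frac{|S_t|}n\le\frac1{2\lambda_0}\log\frac1{1-t}.
$$

We have $3L/p=\frac1n\sum_i\ell_i\ge\int_0^1(1-|S_t|/n)\,dt$. Fatou's lemma and the substitution $t=1-e^{-s}$ give

$$
\liminf\frac{3L}p\ge\int_0^{2\lambda_0}\Big(1-\frac s{2\lambda_0}\Big)e^{-s}\,ds=\Psi(\lambda_0).
$$

This includes $\lambda_0=\infty$.

Under the hypotheses of Theorem 2(a), take $\Lambda>\Lambda_0$. Then there are no strong entries, and the same argument works with $\kappa=2\epsilon/p$. Hence $|S_t|=o(d/p)=o(n)$ for each $t<1$, which proves Theorem 2(a).

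**The case $\lambda_0=0$.** Here $\Psi(\lambda)\sim\lambda$, so we need only consider models with $\frac1n\sum_i\ell_i\le\lambda$. Fix $\epsilon\in(0,\frac12)$. The set $S=\{i:\ell_i\le\lambda/\epsilon\}$ has at least $(1-\epsilon)n$ elements. Lemma 3(b) applies to its rows and gives $N_i(\delta)=O(n/d)$. Put

$$
h_{ij}=\mathbf 1\{|W_{ij}|>\Lambda\}+Y_{ij}^2 .
$$

Eventually, every $T\subseteq S$ with $|T|\ge\epsilon n$ contains an index $i$ such that

$$
\sum_{j\in T}(h_{ij}+h_{ji})>2(1-\epsilon)|T|/d .
$$

Otherwise Theorem 4 would apply along a subsequence with $\kappa=2(1-\epsilon)|T|/d\to\infty$. It would give $|T|\le(1-\epsilon+o(1))|T|$, which is impossible.

Starting from $S$, remove such indices one at a time. Each off-diagonal entry is counted at most once, so

$$
\sum_{i\in S}(k_i+y_i)\ge\sum_{\epsilon n\le s\le|S|}\frac{2(1-\epsilon)s}d\ge\big(1-O(\epsilon)-o(1)\big)\frac{n^2}d .
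$$

Lemma 3(b) now gives $\frac1n\sum_i\ell_i\ge(1-O(\epsilon)-o(1))\lambda$. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

## 5 Discussion

### 5.1 Summary

For $p,r\to0$ and even or large width, the optimal relative loss is $\Psi(p/r)$ to leading order, both for ReLU models and for all monotone models.

For $p\ll r$, the optimal loss is asymptotic to $p\sigma^2$, where $\sigma^2=\frac{4p-3p^2}{12}(\frac1r-1)$ is the minimal interference variance computed by CDI. Their noise level thus gives the correct leading term over all weights. The logarithm in their upper bound is the price of a bias that suppresses Gaussian false positives. The ladder needs no bias and avoids that price.

### 5.2 Relation to earlier work

#### 5.2.1 Superposition and shallow autoencoders

CDI is the closest work. From it we take the model, the reduction to the matrix $W$, and the separate treatment of active and inactive outputs. We also follow its strategy of combining a rank bound with a scalar estimation bound. That the ReLU screens negative interference was already noted by Elhage et al. (2022).

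Guo, Liu and Gore (2026) use a Gaussian approximation for tied weights. They predict a transition at $r\asymp p\log(1/p)$ and a loss of order $(p^2/r)\log(1/p)$ above it. Neither logarithm appears in the untied optimum.

Basu Roy Chowdhury and Weiner (2026) prove bounds up to constants for tied weights, odd power activations and symmetric amplitudes. Ivanitskiy et al. (2026) prove support recovery and $\ell_\infty$ guarantees for tied ReLU readouts. Garg, Kleinberg and Peng (2026) bound the width needed for worst-case linear readout. Kögler et al. (2024) show the benefit of nonlinear decoders in one-bit compression of sparse data. These results do not determine the optimal squared loss studied here.

#### 5.2.2 Sketching and low-rank matrices

Dividing coordinates into buckets is standard in sketching (Cormode and Muthukrishnan, 2005). The measurements $\sum x_j$ and $\sum jx_j$ are the classical Prony-type sketch of a vector with one nonzero entry. The ladder combines these with the familiar diagonal rescaling that makes a matrix nearly triangular.

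The bounds of Welch (1974), Alon (2009) and Lavi (2026) relate rank to the size of off-diagonal entries. Theorem 4 differs from them in charging a bounded amount for an arbitrarily large entry and in using signs.

Its proof uses Welch's trace argument and three other known tools. The first is the volumetric spanner of Hazan, Karnin and Meka (2013), obtained by the determinant exchange argument, as in Bhaskara, Mahabadi and Vakilian (2023). The others are row sampling (Frieze, Kannan and Vempala, 2004) and an energy increment of the kind used for weak regularity (Frieze and Kannan, 1999).

### 5.3 Open questions

**Fixed compression and tied weights.** We do not treat fixed $r>0$. Our lower bound applies to tied weights, but the ladder is untied.

**Precision and training.** The ladder's weights span a range that is exponential in the block size. We make no claim that training finds it, or that it tolerates noise in the hidden layer. Theorem 2(a) shows that the weight ratios must diverge when $r\asymp p$, but not how fast.

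**Other decoders.** We have not determined the optimum for non-monotone activations. Selection rules such as top-$k$ are not elementwise and fall outside Theorem 1.

## Appendix A. Bounding the error of one output

We prove Lemma 3. For uniformity it suffices to treat an arbitrary sequence of rows. Drop the index $i$, call the off-diagonal entries $w_j$, and put $\nu=\sum_jw_jx_j$. With $u$ uniform on $[0,1]$ and independent of $\nu$,

$$
\ell=3\,\mathbb E\big(u-f(u+\nu)\big)^2+\frac{3(1-p)}p\,\mathbb Ef(\nu)^2 .
$$

We call the first summand the *on term*. Since $(u-f)^2\ge u^2-2uf$, it is at least $1-3\,\mathbb Ef(\nu+1)$. Thus, for $p\le\frac12$,

$$
\mathbb Ef(\nu)^2\le p\ell,\qquad \mathbb Ef(\nu+1)\ge(1-\ell)/3 . \tag{2}
$$

### A.1 Proof of part (a)

By (2), $\mathbb Ef(\nu)^2\to0$, while $\mathbb Ef(\nu+1)$ stays bounded away from zero.

**Counting entries.** Let $m=\lceil2/\delta\rceil$, and let $J$ be an index set with $p|J|$ bounded below. Split $J$ into $m$ groups $J_a$, each of size at least $|J|/(2m)$. Form $x'$ from $x$ by choosing a uniformly random index in each group and resampling that coordinate uniformly on $[\frac12,1]$. Put $\nu'=\sum_jw_jx'_j$.

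The law of $x'$ has the following density with respect to the law of $x$:

$$
D=\prod_{a=1}^m\frac{2\,\#\{j\in J_a:x_j\ge1/2\}}{p|J_a|}.
$$

It satisfies $\mathbb ED=1$ and $\mathbb ED^2\le\big(1+4m/(p|J|)\big)^m$. With probability at least $1-mp$, all the chosen coordinates were zero before resampling.

First take $J=\{j:w_j>\delta\}$, and suppose that $p|J|$ is bounded below along a subsequence. On the event just described, $\nu'\ge\nu+1$. By Cauchy–Schwarz,

$$
\mathbb Ef(\nu+1)\le\mathbb E[Df(\nu)]+mp\to0 .
$$

This contradicts (2), so $pN^+(\delta)\to0$.

Next take $J=\{j:w_j<-\delta\}$, and suppose that $p|J|\to\infty$ along a subsequence. Then $\mathbb E|D-1|\to0$, and $\nu'+1\le\nu$ on the same event. So

$$
\mathbb Ef(\nu+1)=\mathbb Ef(\nu'+1)+o(1)\le\mathbb Ef(\nu)+o(1)\to0 .
$$

This again contradicts (2). Hence $pN(\delta)=O(1)$.

**Weak entries.** The quantity $y$ is nonincreasing in $\Lambda$. Suppose that no $\Lambda$ makes $py\le\epsilon$ hold eventually for all the rows in question. Then along a subsequence there are rows and sets $J$ with $\max_{j\in J}|w_j|\to0$ and $p\sum_{j\in J}w_j^2\to\epsilon$.

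By Lindeberg's theorem, $\xi=\sum_{j\in J}w_j(x_j-p/2)$ converges in law to a centered Gaussian of variance $\epsilon/3$. It is independent of $\nu-\xi$. Let $h(z)=\mathbb Ef(z+\nu-\xi)$, a nondecreasing function. For each fixed $z$,

$$
h(z)\,\mathbb P(\xi\ge z)\le\mathbb Ef(\nu)\to0,
$$

so $h(z)\to0$. But $\mathbb Ef(\nu+1)\le h(z)+\mathbb P(\xi>z-1)$. For large $z$ this contradicts (2).

**Strong entries.** Let $J=\{j:w_j<-\Lambda\}$. We have shown that $p|J|=O(1)$ and $pk=p|J|+o(1)$. Put $\nu_0=\sum_{j\notin J}w_jx_j$. Then

$$
\mathbb Ef(\nu_0)^2\le(1-p)^{-|J|}\,\mathbb Ef(\nu)^2\to0 .
$$

Let $\mathcal E$ be the event that $x_j\ge1/\Lambda$ for some $j\in J$. It is independent of $(u,\nu_0)$, and on it $u+\nu\le\nu_0$. Its contribution to the on term is therefore at least

$$
\mathbb P(\mathcal E)\big(1-3\,\mathbb Ef(\nu_0)\big)\ge(1-o(1))\big(1-e^{-(1-1/\Lambda)p|J|}\big). \tag{3}
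$$

Since $\ell\le t$, we obtain $(1-1/\Lambda)pk\le\log\frac1{1-t}+o(1)$. Taking $\Lambda$ large proves (a). ∎

### A.2 Proof of part (b)

**Counting entries.** Let $g(z)=\mathbb E(u-f(u+z))^2$, so that $\mathbb Eg(\nu)\le\ell/3$. Take $z\le z'$ and put $s=\min(z'-z,\frac12)$. For $u\in[0,\frac12]$, monotonicity gives

$$
\big[u+s-f(u+s+z)\big]+\big[f(u+z')-u\big]\ge s .
$$

The squares of the two brackets thus sum to at least $s^2/2$. Integrating over $u$,

$$
g(z)+g(z')\ge\tfrac1{16}\min\big(1,(z-z')^2\big). \tag{4}
$$

For an independent copy $\tilde\nu$ of $\nu$, this gives $1-\mathbb E\cos(\nu-\tilde\nu)\le22\ell$. On the other hand,

$$
\mathbb E\cos(\nu-\tilde\nu)=\prod_j\big|\mathbb Ee^{\mathrm iw_jx_j}\big|^2
\le\prod_j\Big[1-2p(1-p)\Big(1-\frac{\sin w_j}{w_j}\Big)\Big]
\le\exp\Big(-\frac p7\sum_j\min(1,w_j^2)\Big).
$$

Hence $p\sum_j\min(1,w_j^2)=O(\ell)$. In particular $pN(\delta)=O(t)$ and $py\to0$.

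**Positive entries.** We may assume $\delta\le1$. Choose $z_0$ with $g(z_0)\le\ell/3$. By (4), $\nu-z_0\to0$ in probability. Eventually $f(z_0+\delta/4)\ge\delta/8$, since otherwise $g(z_0)\ge\int_{\delta/8}^{\delta/4}(u-\delta/8)^2du$.

Suppose that some $w_j>\delta$. Then $\nu-w_jx_j\ge z_0-\delta/4$ with probability $1-o(1)$. Independently, $x_j\ge\frac12$ with probability $p/2$. So $\mathbb Ef(\nu)^2\ge(1-o(1))\frac p2(\delta/8)^2$, contradicting (2). Thus $N^+(\delta)=0$ eventually.

**The sharp cost.** All strong entries are now negative, and $pk\to0$. By the argument for (3), the event $\mathcal E$ contributes at least $(1-1/\Lambda-o(1))pk$ to the on term.

Consider also the event that $x_j=0$ whenever $|w_j|>1/\Lambda$. It is disjoint from $\mathcal E$ and has probability $1-o(1)$. Conditionally on it, $\nu=\mu+\xi$, where $\mu$ is constant and $\xi$ is the centered interference from the weak entries. Its moments satisfy

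$$
\sigma^2:=\mathbb E\xi^2=(p/3-p^2/4)\,y\to0,\qquad \mathbb E\xi^4\le3\sigma^4+\sigma^2/\Lambda^2 .
$$

Put $\zeta=\Lambda^{-1/2}$ and $\mathcal A=\{|\xi|\le\zeta\}$. Then $\mathbb P(\mathcal A)\to1$ and $|\mathbb E\xi\mathbf 1_{\mathcal A}|\le\sigma^2/\zeta$. Moreover,

$$
\mathbb E\xi^2\mathbf 1_{\mathcal A}\ge\sigma^2-\mathbb E\xi^4/\zeta^2\ge(1-1/\Lambda-o(1))\,\sigma^2 .
$$

Substituting $z=u+\xi$, we get

$$
\begin{aligned}
\mathbb Eg(\mu+\xi)&\ge\int_\zeta^{1-\zeta}\mathbb E\Big[\mathbf 1_{\mathcal A}\big(z-\xi-f(z+\mu)\big)^2\Big]dz\\
&\ge(1-2\zeta)\min_c\mathbb E\big[\mathbf 1_{\mathcal A}(\xi-c)^2\big]\\
&\ge(1-2\zeta)(1-1/\Lambda-o(1))\,\sigma^2 .
\end{aligned}
$$

Since $3\sigma^2=(1-o(1))py$, adding the contributions of the two events and taking $\Lambda$ large proves (b). ∎

## Appendix B. Proof of the rank bound

We choose slightly more than $d$ rows that span all the others with bounded coefficients. A column with two or more strong entries in these rows uses up two units of their total budget, which is about $\kappa d$. The remaining columns have a simple form, and a trace argument shows that they too use up two units each.

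Suppose that Theorem 4 fails. Its hypotheses pass to subsequences and to principal submatrices. We may therefore assume

$$
\tfrac12\kappa d\le n\le\kappa d,\qquad \liminf\frac n{\kappa d}>\frac12 . \tag{5}
$$

Fix a large integer $q$. Give each index a *level* $e_i\in\{0,\dots,q-1\}$ with $e_i\kappa/q\le k_i\le(e_i+1)\kappa/q$, and a weight

$$
\pi_i=\frac{2q}{(q-e_i)\kappa}\le\frac{2q}\kappa .
$$

Write $\pi(T)=\sum_{i\in T}\pi_i$. By (R3), $\sum_j(Y_{ij}^2+Y_{ji}^2)\le2/\pi_i$. Using $\pi_i\pi_j\le(\pi_i^2+\pi_j^2)/2$, we get for every $T$

$$
\sum_{i,j\in T}\pi_i\pi_jY_{ij}^2\le\pi(T). \tag{6}
$$

### B.1 Two lemmas

The first lemma is the known spanner bound. We include its short proof.

**Lemma 5.** *Suppose $a_1,\dots,a_n$ span a space of dimension at most $d$. There is a list $R$ of $m=\lfloor(1+1/q)d\rfloor$ indices, with repetitions allowed, such that every $a_i$ can be written as $\sum_{l\in R}\gamma_{il}a_l$ with $\sum_l\gamma_{il}^2\le q$.*

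*Proof.* Work in the span, and choose $R$ to maximize $\det G$, where $G=\sum_{l\in R}a_la_l^T$. Put $s=a_i^TG^{-1}a_i$. Appending $a_i$ to the list gives a matrix $G'$ with $\det G'=(1+s)\det G$.

The $m+1$ numbers $a_l^TG'^{-1}a_l$ sum to at most $d$. Removing the vector with the smallest of them multiplies the determinant by at least $1-d/(m+1)$. Maximality now gives $s\le d/(m+1-d)\le q$. Take $\gamma_{il}=a_l^TG^{-1}a_i$, whose squares sum to $s$. ∎

Call a sequence of index sets $T$ *tame* if $T$ can be partitioned into $O(d)$ *classes* of size at most $\kappa$ so that

$$
W_{ij}=z_{i,c(j)}\,v_j+\langle\alpha_i,\beta_j\rangle\qquad(1\le i\le n,\ j\in T). \tag{7}
$$

Here $c(j)$ is the class of $j$, and $z_{ic}$ and $v_j$ are arbitrary reals. The $\alpha_i$ and $\beta_j$ are Euclidean vectors, of any dimension, with norms at most a constant $A$. Subsets of a tame set are tame with the same constants.

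Below, $C$ denotes constants that depend only on $q$, on $A$ and on the bound for the number of classes. In particular, they do not depend on $\eta$.

**Lemma 6.** *Let $T$ be tame and fix $\eta\in(0,1)$. Along a subsequence there are a set $T'\subseteq T$ and an orthogonal projection $\Pi$ on $\mathbb R^{T'}$ with the following properties. Put $\Delta=\operatorname{diag}(\sqrt{\pi_i})_{i\in T'}$ and $M=\Delta W_{T'T'}(I-\Pi)\Delta$.*

1. *For each class $c$, $\Pi$ fixes the vector $v\mathbf 1_{c\cap T'}$.*
2. *$\operatorname{tr}M\ge\pi(T)-C\eta d$.*
3. *Every orthogonal projection $Q$ of rank $D\le3d$ satisfies $\operatorname{tr}(QM)\le\frac12(D+\pi(T))+C\eta d$.*

Lemma 6 is proved in Appendix C.

### B.2 Deduction of Theorem 4

**Choosing the rows.** Let $s^*$ be the supremum of $\limsup|T|/n$ over all tame sequences. Choose a tame $S$ and a subsequence on which $|S|/n>s^*-1/q$. A tame sequence defined on a further subsequence can be extended by empty sets. Every such sequence $S'$ therefore eventually satisfies

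$$
|S'|\le|S|+2n/q . \tag{8}
$$

Fix a small $\eta$, and apply Lemma 6 to each of the sets $T_a=\{i\in S:e_i\le a\}$, for $0\le a<q$. Put $\rho=\eta^{3/2}$. Apply Lemma 5 to the vectors $\rho^{e_i}W_i$, where $W_i$ is row $i$ of $W$. This gives a list $R$ with

$$
W_i=\sum_{l\in R}\rho^{e_l-e_i}\gamma_{il}\,W_l . \tag{9}
$$

All counts over $R$ include multiplicity. Let $D_a=\#\{l\in R:e_l\le a\}$.

**The list has few strong entries.** Fix $a$, and take $T'$, $\Pi$ and $M$ from Lemma 6 for $T_a$. For $i\in T'$, the terms of (9) with $e_l\le a$ form a matrix of rank at most $D_a$. The coefficients of the other terms form a matrix $\Gamma$ with $\|\Gamma\|_F\le\rho\sqrt{qn}$.

By (7) and property 1,

$$
W_{RT'}(I-\Pi)=\alpha_R\,\beta^T(I-\Pi),
$$

where $\alpha_R$ has rows $\alpha_l$ for $l\in R$, and $\beta$ has rows $\beta_j$ for $j\in T'$. Since $\|\alpha_R\|_F^2\le2A^2d$, the matrix $\alpha_R$ is the sum of a matrix of rank at most $\eta d$ and a matrix of operator norm at most $A\sqrt{2/\eta}$.

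It follows that $M=M_1+M_2$, where $\operatorname{rank}M_1\le D_a+\eta d\le3d$ and the nuclear norm of $M_2$ is at most

$$
\frac{2q}\kappa\cdot\rho\sqrt{qn}\cdot A\sqrt{2/\eta}\cdot A\sqrt n\le C\eta d .
$$

Let $Q$ project onto the column space of $M_1$. Then $\operatorname{tr}M=\operatorname{tr}(QM)+\operatorname{tr}((I-Q)M_2)$. Properties 2 and 3 give $D_a\ge\pi(T_a)-C\eta d$. We take $\eta$ small enough that $C\eta\le1/q$.

An index of level $e$ is counted for exactly $q-e$ values of $a$. Hence $\sum_aD_a=\sum_{l\in R}(q-e_l)$ and $\frac\kappa q\sum_a\pi(T_a)=2|S|$. Therefore

$$
\sum_{l\in R}k_l\le\frac\kappa q\sum_{l\in R}(e_l+1)
=\frac\kappa q\Big[(q+1)|R|-\sum_aD_a\Big]
\le\Big[\Big(1+\frac1q\Big)^2+\frac1q\Big]\kappa d-2|S| . \tag{10}
$$

**The list has many strong entries.** Let $\beta'_j$ be the vector $(W_{lj})_{l\in R}$ with its strong entries set to zero. By (R1) and (R3), $\sum_j|\beta'_j|^2=O(\kappa d)=O(n)$. So there is a constant $A'$ with $|\beta'_j|\le A'$ for all but $n/q$ columns.

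Let $S'$ consist of the columns that satisfy this bound and have at most one strong entry in the rows of $R$. We claim that $S'$ is tame. Let $\alpha'_i$ be the coefficient vector in (9), whose norm is at most $\rho^{-q}\sqrt q$. If column $j$ has its strong entry at position $l$ of the list, then

$$
W_{ij}=\alpha'_{il}\,W_{lj}+\langle\alpha'_i,\beta'_j\rangle .
$$

The columns with a given $l$ form a class of size at most $k_l\le\kappa$. The columns with no strong entry can be divided into $O(d)$ further classes, with $v_j=0$. This proves the claim.

By (8), at least $n-|S|-3n/q$ columns have two or more strong entries in $R$. Thus

$$
\sum_{l\in R}k_l\ge2(1-3/q)\,n-2|S| . \tag{11}
$$

The terms $2|S|$ in (10) and (11) cancel. We obtain $n\le(\frac12+O(1/q))\kappa d$ along a subsequence, with an absolute implied constant. For large $q$ this contradicts (5). ∎

## Appendix C. Constructing the projection

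We prove Lemma 6. The projection will remove the contribution of all entries that are not weak. It will be close to a sum of local averaging operators, and the sign condition (R2) will prevent it from removing the diagonal as well.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\eta$. We delete at most $C\eta n$ indices in all, which reduces $\pi(T)$ by at most $C\eta d$. After each deletion, sets are restricted to the surviving indices.

**Step 1: bounding the entries.** From each class delete the $\lceil\eta\kappa\rceil$ indices with the largest $|v_j|$, or the whole class if it is smaller.

Call a class $c$ *dominant* for row $i$ if $|z_{ic}v_j|>A^2+1$ for some surviving $j\in c$. In that case $|W_{ij'}|>1$ for all $\lceil\eta\kappa\rceil$ deleted indices $j'$ of $c$. By (R1), each row has $O(1)$ dominant classes.

On the surviving indices, define $V_{ij}=\langle\alpha_i,\beta_j\rangle$ if $c(j)$ is dominant for $i$, and $V_{ij}=W_{ij}$ otherwise. Then $|V_{ij}|\le2A^2+1$, and each row of $W-V$ is a combination of the vectors $v\mathbf 1_c$. Each row of $V-Y$ has $O(\kappa)$ nonzero entries, so $\|V\|_F^2=O(\kappa n)$.

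Rounding the nonzero entries of $V-Y$ to a fine fixed grid gives

$$
V=Y+X+X',\qquad\|X'\|_F^2\le\eta^2\kappa n, \tag{12}
$$

where each row of $X$ has $O(\kappa)$ nonzero entries, all from a fixed finite set.

**Step 2: sampling rows.** Suppose $X$ has $n'$ rows. Draw $m$ of them independently and uniformly, with indices $l_1,\dots,l_m$. Then

$$
\mathbb E\Big\|X^TX-\frac{n'}m\sum_{a=1}^mX_{l_a}^TX_{l_a}\Big\|_F^2\le\frac{n^2}m\max_l|X_l|^4=O\Big(\frac{\kappa^4d^2}m\Big).
$$

Fix a sample with $m=O(d)$ for which the squared norm is at most $\eta^4\kappa^4d$.

Let $T'$ be any set of surviving indices, and suppose that a projection $\Pi$ on $\mathbb R^{T'}$ fixes the restrictions of the sampled rows. Then $\|(I-\Pi)(X^TX)_{T'T'}(I-\Pi)\|_F^2\le\eta^4\kappa^4d$. Deleting rows cannot increase singular values, so the Schatten 4-norm satisfies

$$
\|X_{T'T'}(I-\Pi)\|_4\le\eta\kappa d^{1/4}. \tag{13}
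$$

**Step 3: nearly disjoint sets.** Let $\mathcal B$ be the indexed family consisting of the classes and of the sets on which a sampled row takes a given nonzero value. It has $O(d)$ members, each of size $O(\kappa)$. We construct a family $\mathcal F$ of $O(d)$ sets with the following properties.

- (F1) Each point lies in $O(1)$ members.
- (F2) Distinct members share $o(\kappa)$ points, uniformly.
- (F3) Each member of $\mathcal B$ is a disjoint union of members of $\mathcal F$.

Delete the points that lie in more than $s$ members of $\mathcal B$, with the constant $s$ so large that at most $\eta n$ points are lost. For $\theta>0$, let $G(\theta)$ be the sum of $|B\cap B'|/n$ over pairs of distinct members with $|B\cap B'|\ge\theta\kappa$. This function is nonincreasing and is at most $s^2$.

Pass to a subsequence on which $G(1/a)$ converges for every positive integer $a$. The limits increase with $a$ to a finite value. Fix $\theta=1/a$ whose limit is within $\eta/2$ of that value. If $\theta'\to0$ slowly enough, then eventually $G(\theta')-G(\theta)\le\eta$.

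Call $B$ and $B'$ *adjacent* if $|B\cap B'|\ge\theta\kappa$. This graph has bounded degree, since $\sum_{B'}|B\cap B'|\le s|B|$. Keeping the graph fixed, delete all intersections whose size lies in $[\theta'\kappa,\theta\kappa)$. This removes at most $\eta n$ points.

For each surviving point $j$, consider the subgraph induced by the members containing $j$. For a connected set $\sigma$ of at most $s$ vertices, let $F_\sigma$ consist of the points for which $\sigma$ is a component of this subgraph. Let $\mathcal F$ be the family of nonempty $F_\sigma$.

Bounded degree gives $|\mathcal F|=O(d)$. Each point lies in at most $s$ members, and $B$ is the disjoint union of the $F_\sigma$ with $B\in\sigma$. This gives (F1) and (F3).

For (F2), suppose $j\in F_\sigma\cap F_{\sigma'}$ with $\sigma\ne\sigma'$, and choose $B\in\sigma$ and $B'\in\sigma'$. These are distinct and nonadjacent. Since $j$ survived, $|F_\sigma\cap F_{\sigma'}|\le|B\cap B'|<\theta'\kappa$.

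Let $\mathcal F_0$ consist of the $F_\sigma$ for which $\sigma$ contains a class. It is a partition that refines the classes. Properties (F1)–(F3) persist when points are deleted or members are cut into $O(1)$ pieces.

**Step 4: refining the sets.** Cut every member of $\mathcal F$ by level, so that $\pi_i$ takes a single value $\pi_F$ on each $F$. For $F\in\mathcal F_0$, let $\bar\beta_F$ be the mean of $\beta_j$ over $F$, and put

$$
\omega(F)=\max_{|w|=1}\sum_{j\in F}\langle w,\beta_j-\bar\beta_F\rangle^2 .
$$

We can cut each member of $\mathcal F_0$ into $O(1)$ pieces so that

$$
\sum_{F\in\mathcal F_0}\omega(F)\le\eta^4n . \tag{14}
$$

Indeed, suppose that (14) fails. For each $F$ take a maximizing $w$, and cut $F$ according to which interval of length $\eta^2/2$ contains $\langle w,\beta_j\rangle$. The sum of squared deviations in direction $w$ falls to at most $\eta^4|F|/4$, and in the orthogonal directions it does not increase. So $\sum_F\sum_{j\in F}|\beta_j-\bar\beta_F|^2$ drops by at least $\frac34\eta^4n$. It starts at no more than $A^2n$, so the process stops after $O(1)$ rounds.

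Finally, as long as some nonempty member of $\mathcal F$ has fewer than $\eta'\kappa$ points, delete those points. Since $|\mathcal F|=O(d)$, a small constant $\eta'$ keeps the total loss below $\eta n$. Deletion cannot increase $\omega(F)$, because the mean minimizes the sum of squared deviations.

Discard the empty members, and let $T'$ be the surviving set. Every member now has size $\Theta(\kappa)$. From here on, all matrices are restricted to $T'$.

**Step 5: the projection.** For $F\in\mathcal F_0$, let $\Pi_F$ project onto the span of $\mathbf 1_F$ and $v\mathbf 1_F$. For every other member, let it project onto $\mathbf 1_F$. Let $\Pi$ project onto the sum of all these spaces.

By (F3), $\Pi$ fixes the sampled rows and the vectors $v\mathbf 1_c$. This proves property 1 and shows that $W(I-\Pi)=V(I-\Pi)$. The range of $\Pi$ is spanned by eigenvectors of $\Delta$, so $\Pi$ commutes with $\Delta$.

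By (6), (12), (13) and Hölder's inequality for Schatten norms,

$$
\operatorname{tr}(QM)\le\sqrt{D\,\pi(T)}+\frac{2q}\kappa\Big(D^{3/4}\eta\kappa d^{1/4}+D^{1/2}\eta\sqrt{\kappa n}\Big)\le\frac{D+\pi(T)}2+C\eta d .
$$

This is property 3.

To prepare for property 2, let the columns of $U$ consist of an orthonormal basis for the range of each $\Pi_F$. Then $UU^T=\sum_F\Pi_F$. For a column $w$ belonging to $F$, Cauchy–Schwarz together with (F1) and (F2) gives

$$
\sum_{F'\ne F}\frac{\langle w,\mathbf 1_{F'}\rangle^2}{|F'|}\le\sum_{F'\ne F}\frac{|F\cap F'|}{|F'|}\sum_{j\in F\cap F'}w_j^2=o(1).
$$

Members of $\mathcal F_0$ are disjoint, so every nonzero off-diagonal entry of $U^TU$ involves a column of the form $\mathbf 1_{F'}/\sqrt{|F'|}$. Hence $\|U^TU-I\|_F^2=o(d)$. Comparing nonzero eigenvalues gives $\|\Pi-\sum_F\Pi_F\|_F^2=o(d)$.

Since $\|\Delta^2V\|_F^2=O(d)$, it follows that

$$
\operatorname{tr}M=\sum_{F\in\mathcal F_0}\pi_F\operatorname{tr}\big(V_{FF}(I-\Pi_F)\big)-\sum_{F\notin\mathcal F_0}\frac{\pi_F}{|F|}\sum_{i,j\in F}V_{ij}+o(d). \tag{15}
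$$

**Step 6: the trace.** First let $F\notin\mathcal F_0$. Each class is a union of $O(1)$ members of $\mathcal F_0$, so it meets $F$ in $o(\kappa)$ points. Fix $\delta>0$ and $i\in F$. By (R2) and the bound on dominant classes, all but $o(\kappa)$ indices $j\in F$ satisfy $V_{ij}=W_{ij}\le\delta$.

Since $V$ is bounded and $\delta$ is arbitrary, $\sum_{i,j\in F}V_{ij}\le o(|F|^2)$, uniformly in $F$. The sum subtracted in (15) is therefore at most $o(d)$.

Now let $F\in\mathcal F_0$, and put $H_{ij}=\langle\alpha_i,\beta_j-\bar\beta_F\rangle$ for $i,j\in F$. By (7),

$$
W_{ij}=\phi_i(v_j)+H_{ij},
$$

where $\phi_i$ is an affine function. Each row of $V_{FF}-H$ is likewise affine in $v_j$, so $V_{FF}(I-\Pi_F)=H(I-\Pi_F)$. Also $|H_{ij}|\le2A^2$ and $\sum_jH_{ij}^2\le A^2\omega(F)$. By Cauchy–Schwarz and (14),

$$
\sum_{F\in\mathcal F_0}|\operatorname{tr}(H\Pi_F)|\le\sum_{F\in\mathcal F_0}A\sqrt{2|F|\,\omega(F)}\le C\eta n . \tag{16}
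$$

It remains to bound the diagonal of $H$. Order $F$ by the value of $v$. Suppose that $i$ has at least $\eta|F|$ elements on each side of it, and that $H_{ii}<1-\eta$. Since $W_{ii}=1$, we have $\phi_i(v_i)>\eta$. An affine function is monotone, so $\phi_i(v_j)>\eta$ for at least $\eta|F|$ indices $j$.

By (R2), eventually at least half of these indices have $W_{ij}\le\eta/2$, and hence $H_{ij}<-\eta/2$. This forces

$$
A^2\omega(F)\ge\eta^3|F|/8 .
$$

By (14), the sets $F$ satisfying this inequality contain at most $8A^2\eta n$ points in total. The indices near the two ends of the orderings number at most $3\eta n$. So $H_{ii}\ge1-\eta$ for all but $C\eta n$ indices, and $H_{ii}\ge-2A^2$ for the rest.

Combining this with (15), (16) and $\pi_i\le2q/\kappa$, we obtain

$$
\operatorname{tr}M\ge\pi(T')-C\eta d .
$$

Since $\pi(T')\ge\pi(T)-C\eta d$, property 2 follows, and the proof of Lemma 6 is complete. ∎
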